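# Dimension-free posterior approximation for Bayesian linear inverse problems with log-concave priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear inverse problem with Gaussian noise and a Gaussian prior, the data change the prior only on a low-dimensional subspace. We prove a quantitative form of this principle for the whole posterior distribution under every log-concave prior. Let $d$ be the effective dimension of the data space, which depends on the prior only through its covariance. On average over data drawn from the model, the squared Wasserstein distance between posterior and prior, in the norm of the prior precision, lies between $d$ and a universal multiple of $d$. This holds for every parameter dimension and every noise level. Applying the linear data-space update to prior samples approximates the posterior with mean squared Wasserstein error $O(d)$ in the stronger norm of the Gaussian posterior precision. This order is optimal in the worst case for every spectrum, and in exact arithmetic $\lceil 2d\rceil$ Golub–Kahan steps per sample achieve it. The proof rests on a stability estimate for the whitened posterior and on the recent solution of the Kannan–Lovász–Simonovits conjecture, which our bound in turn implies.

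## 1 Introduction

Many problems in imaging and geoscience lead, after discretization, to the linear model
$$
y=Gx+\eta,\qquad \eta\sim\mathcal N(0,\Gamma), \tag{1.1}
$$
with unknown $x\in\mathbb R^n$, data $y\in\mathbb R^m$ and positive definite $\Gamma$. In the Bayesian approach $x$ is independent of $\eta$ and has a prior $\pi_0$, which we take to have mean zero and positive definite covariance $\Sigma$. The object of interest is the posterior $\pi_y$. Since $n$ grows as the mesh is refined, one wants to know how much of the prior the data can actually change.

For Gaussian priors the answer is complete. Put
$$
M=G\Sigma G^\top,\quad H=G^\top\Gamma^{-1}G,\quad L=\Sigma G^\top(M+\Gamma)^{-1},\quad C_{\rm lin}=(H+\Sigma^{-1})^{-1}.
$$
Then $\pi_y=\mathcal N(Ly,C_{\rm lin})$, and the optimal low-rank approximations of this law are known [24]. Li [19] showed that the data space $\mathbb R^m/\mathcal N(M)$ embeds isometrically into the parameter space and that the update takes place in its image $\mathcal R(\Sigma G^\top)$. He computes the update by a quotient-space Golub–Kahan bidiagonalization (Q-GKB). If $\mu_1\ge\dots\ge\mu_l>0$ are the nonzero generalized eigenvalues of $(M,\Gamma)$, the size of the update is measured by the *effective dimension*
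$$
d=\sum_{i=1}^l\frac{\mu_i}{1+\mu_i}\le\operatorname{rank}(G), \tag{1.2}
$$
also called the number of degrees of freedom for signal [23]. Li names general priors, infinite-dimensional unknowns and nonlinear problems as directions in which the theory should be extended.

We treat the class of log-concave priors. It contains Laplace and Besov priors [17], proper total variation priors, and their restrictions to convex sets, such as those defined by positivity or monotonicity. For these priors uncorrelated directions need not be independent. Learning a few coordinates can therefore change the location, spread and shape of all the others, and these changes might add up to a quantity that grows with $n$.

Existing tools do not exclude this. Likelihood-informed methods [9, 27] replace the likelihood by a function of a few coordinates, but the remaining coordinates still depend on those through the conditional prior. Talagrand's inequality [25, 22] bounds the squared Wasserstein distance by the relative entropy. It fails for priors with exponential tails, and the relative entropy diverges as the noise vanishes. The closest geometric results we know are those of Cordero-Erausquin [7], for a transport cost that grows only linearly at infinity, and of Eldan and Klartag [12]. The latter compare two convex bodies in terms of their Brunn–Minkowski deficit, with bounds that depend on the dimension.

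In this paper we show that the same number $d$ governs all log-concave priors. Write $\|x\|_Q^2=x^\top Qx$, and let $W_Q$ be the quadratic Wasserstein distance for this norm. Let $\widehat\pi_y$ be the law of
$$
x'+L(y-Gx'-\eta'),\qquad x'\sim\pi_0,\quad \eta'\sim\mathcal N(0,\Gamma)\ \text{ independent}. \tag{1.3}
$$
This is a prior sample corrected within $\mathcal R(\Sigma G^\top)$, as in the analysis step of the ensemble Kalman filter [4]. It is exact for Gaussian priors but not in general [13], and error bounds are known for near-Gaussian models [5]. Our main result, Theorem 4.1, states that for every log-concave prior
$$
d\le \mathbb E\,W^2_{\Sigma^{-1}}(\pi_y,\pi_0)\le 32K\,d,\qquad
\mathbb E\,W^2_{C_{\rm lin}^{-1}}(\pi_y,\widehat\pi_y)\le 24K\,d. \tag{1.4}
$$
The expectation is over data generated by (1.1) with $x\sim\pi_0$. The universal constant $K$ is that of the Kannan–Lovász–Simonovits (KLS) inequality, which was recently proved [2, 3]. For comparison, two independent prior samples are at mean squared distance $2n$ in the first norm.

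Our contributions are the following.

- We prove (1.4). It follows that, up to a relative mean squared error $\varepsilon$, the update is confined to a fixed subspace of dimension $O(d/\varepsilon)$. The upper bound on the distance to the prior extends to infinite-dimensional unknowns. With $\operatorname{rank}(G)$ in place of $d$, it extends to every likelihood that depends on $x$ only through $Gx$.
- We prove that the whitened posterior depends on the data in a Lipschitz way, with a universal constant. A sharper form of this estimate is the main step towards (1.4).
- We show that the orders $d$ and $d/\varepsilon$ cannot be improved, and that the case $m=1$ of (1.4) already implies the KLS inequality. We also identify, for every spectrum, the worst expected Kullback–Leibler error of the Gaussian formulas for the mean and covariance.

Section 2 treats the first two moments of the posterior, and Section 3 treats its shape. Section 4 contains the main theorem and its consequences, including a Q-GKB sampler. Section 5 gives examples, and Section 6 concludes.

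## 2 Data-informed structure of the posterior moments

Throughout, $\pi_0$ has a log-concave density and $G\ne0$. Every posterior is then log-concave, and we denote its mean and covariance by $a(y)$ and $C(y)$. A law is *isotropic* if it has mean zero and covariance $I$. The quantities in (1.2) and (1.4) are invariant under invertible linear changes of $x$ and of $y$, and we use this freely.

The following identities are standard and do not use log-concavity.

**Proposition 2.1.** *We have*
$$
\mathbb E\big[C(y)+(a(y)-Ly)(a(y)-Ly)^\top\big]=C_{\rm lin}, \tag{2.1}
$$
$$
\mathbb E\operatorname{Tr}(HC(y))\le d=\mathbb E\|Ly\|^2_{\Sigma^{-1}}\le\mathbb E\|a(y)\|^2_{\Sigma^{-1}}. \tag{2.2}
$$

*Proof.* Since $\mathbb E yy^\top=M+\Gamma$ and $\mathbb E xy^\top=\Sigma G^\top$, the Woodbury identity gives $\operatorname{Cov}(x-Ly)=C_{\rm lin}$ and $\operatorname{Cov}(Ly)=\Sigma-C_{\rm lin}$. Conditioning on $y$ gives (2.1), so $\mathbb EC(y)\preceq C_{\rm lin}$. The nonzero eigenvalues of $\Sigma H$ are the $\mu_i$. Hence $\operatorname{Tr}(HC_{\rm lin})=n-\operatorname{Tr}(\Sigma^{-1}C_{\rm lin})=d$. Together with $\operatorname{Cov}(a(y))=\Sigma-\mathbb EC(y)$, this gives (2.2). ∎

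We rely on two recent theorems. The first is the KLS inequality [2, 3]. There is a universal constant $K$ such that
$$
\operatorname{Var}F(v)\le K\,\|\operatorname{Cov}(v)\|_2\;\mathbb E\|\nabla F(v)\|_2^2 \tag{2.3}
$$
for every log-concave random vector $v$, in any dimension, and every locally Lipschitz $F$. We take $K\ge4$.

The second concerns third moments. For an isotropic log-concave law $\nu$ and $z\sim\nu$, put
$$
T_\nu(w)=\mathbb E\big[(w^\top z)\,zz^\top\big],\qquad \kappa=\sup\|T_\nu(w)\|_F,
$$
where the supremum runs over all dimensions, all such $\nu$ and all unit vectors $w$. Then
$$
4\le\kappa^2\le8. \tag{2.4}
$$
The upper bound is due to Letwin [18, Theorem 1.2 and the proof of Theorem 1.1]; see also [6]. The lower bound comes from the centered exponential law.

A posterior has a Gaussian factor, supplied by the likelihood. The next lemma improves both theorems in directions where this factor accounts for most of the precision. Its proof is in Appendix A.

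**Lemma 2.2.** *Let $z\sim\nu$ be isotropic with density $h(z)e^{-z^\top Bz/2}$, where $h$ is log-concave and $B\succeq0$. Then $B\preceq I$. For any vector $w$, with $\sigma^2=w^\top(I-B)w$, the following hold.*

*(a) For every $C^2$ function $f$ with bounded Hessian,*
$$
\big|\mathbb E[(w^\top z)f(z)]-w^\top\mathbb E\nabla f(z)\big|\le\sqrt K\,\sigma\,\big(\mathbb E\|\nabla f(z)\|_2^2\big)^{1/2}.
$$

*(b) $\|T_\nu(w)\|_F\le\kappa\,\sigma$.*

For $B=0$, part (a) is a Stein discrepancy bound of the kind proved in [8]. For smooth densities it can also be derived from Bochner's formula, along the lines of Klartag's improved Lichnerowicz inequality [15]. Our proof uses independent replicas instead. It needs no regularity and keeps the exact constant in (b).

We now compare the true posterior moments with the Gaussian formulas. The proof uses Eldan's stochastic localization [11], run only in the observed directions. Third-moment bounds and stochastic localization are also combined in [16], for the slicing problem.

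**Theorem 2.3 (Accuracy of the Gaussian formulas).** *For every log-concave prior,*
$$
\mathbb E\,D_{\rm KL}\big(\mathcal N(a(y),C(y))\,\big\|\,\mathcal N(Ly,C_{\rm lin})\big)\le\frac{\kappa^2}{4}\,d\le2d. \tag{2.5}
$$

*Proof.* By (2.1), the trace and mean terms of the divergence have total expectation $n$. So the left side of (2.5) equals
$$
\tfrac12\big(\log\det C_{\rm lin}-\mathbb E\log\det C(y)\big). \tag{2.6}
$$

Assume $\Gamma=I$, and let $g_1^\top,\dots,g_m^\top$ be the rows of $G$. For $0\le t\le1$ observe $Y_t=tGx+b_t$, where $b$ is a standard Brownian motion independent of $x$. The posterior at time $t$ is proportional to $\exp(Y_t^\top Gx-t\,x^\top Hx/2)\,\pi_0(x)$. At $t=1$ it is $\pi_y$ with $y=Y_1$.

Let $a_t$ and $C_t$ be its mean and covariance. Put $S_t=C_t^{1/2}$ and $R_t=GC_tG^\top$. Let $\nu_t$ be the posterior law of $S_t^{-1}(x-a_t)$, and put $T_{t,k}=T_{\nu_t}(S_tg_k)$. The filtering equation [20, Theorem 8.1], applied to the entries of $x$ and $xx^\top$, gives
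$$
\mathrm da_t=C_tG^\top\mathrm d\beta_t,\qquad
\mathrm dC_t=\sum_k S_tT_{t,k}S_t\,\mathrm d\beta_t^k-C_tHC_t\,\mathrm dt,
$$
where $\beta$ is the innovation Brownian motion.

Put $q(t)=\mathbb E\operatorname{Tr}R_t=\operatorname{Tr}M-\mathbb E\|Ga_t\|_2^2$. The square-integrable martingale $Ga_t$ satisfies $\mathrm d(Ga_t)=R_t\,\mathrm d\beta_t$. Hence $q$ is absolutely continuous and $q'(t)=-\mathbb E\operatorname{Tr}R_t^2$ almost everywhere. Lemma 2.2(b) applies to $\nu_t$ with $B=tS_tHS_t$ and gives
$$
\sum_k\mathbb E\|T_{t,k}\|_F^2\le\kappa^2\,\mathbb E\operatorname{Tr}(R_t-tR_t^2)=\kappa^2\,(t\,q(t))'. \tag{2.7}
$$

By Itô's formula,
$$
\mathrm d\log\det C_t=\sum_k\operatorname{Tr}(T_{t,k})\,\mathrm d\beta_t^k-\Big(\operatorname{Tr}R_t+\frac12\sum_k\|T_{t,k}\|_F^2\Big)\mathrm dt .
$$
The stochastic integral is a true martingale, by (2.7) and the bound $(\operatorname{Tr}T)^2\le n\|T\|_F^2$. Therefore
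$$
\log\det\Sigma-\mathbb E\log\det C(y)\le\int_0^1q(t)\,\mathrm dt+\frac{\kappa^2}{2}\,q(1). \tag{2.8}
$$
Applying (2.2) with noise covariance $I/t$ gives $q(t)\le\sum_i\mu_i/(1+t\mu_i)$. Thus $q(1)\le d$ and
$$
\int_0^1q(t)\,\mathrm dt\le\sum_i\log(1+\mu_i)=\log\det\Sigma-\log\det C_{\rm lin}.
$$
Inserting these bounds into (2.8) and using (2.6) proves (2.5). ∎

**Remark 2.4.** The mutual information $I(x;y)$ equals $\frac12\int_0^1q$ [10], and $q$ is nonincreasing. So (2.2), the inequality $1-s\le-\log s$ and (2.8) give
$$
d\le\mathbb E\operatorname{Tr}(I-\Sigma^{-1}C(y))\le(2+\kappa^2)\,I(x;y)\le10\,I(x;y).
$$

## 3 Stability of the whitened posterior

Theorem 2.3 does not control the posterior as a distribution, because two isotropic log-concave laws on $\mathbb R^n$ can be at squared Wasserstein distance of order $n$. We therefore study the *whitened posterior*
$$
\rho_y=\text{law of }C(y)^{-1/2}(x-a(y))\text{ under }\pi_y .
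$$
Whitening serves two purposes. The Poincaré constant of $\pi_y$ is at least $\|C(y)\|_2$, which can be large, whereas that of $\rho_y$ is at most $K$. Whitening also removes the translation of the posterior, which is large compared with its width when the noise is small.

Write $W=W_I$. We use the following dual form of the Benamou–Brenier bound, proved in Appendix A.

**Lemma 3.1.** *Let $(\rho_t)_{0\le t\le1}$ be a weakly continuous family of laws with finite second moments, and let $s$ be a continuous function. Suppose that for every $f\in C_c^\infty(\mathbb R^n)$ the function $t\mapsto\int f\,\mathrm d\rho_t$ is $C^1$ and*
$$
\Big|\frac{\mathrm d}{\mathrm dt}\int f\,\mathrm d\rho_t\Big|\le s(t)\,\|\nabla f\|_{L^2(\rho_t)}.
$$
*Then $W^2(\rho_0,\rho_1)\le\int_0^1s(t)^2\,\mathrm dt$.*

For two data vectors define
$$
\Lambda(y,y')=u^\top\Gamma^{-1}(y'-y-u),\qquad u=Ga(y')-Ga(y).
$$
This is the inner product of the change in the fitted data with the change in the residual. Let $d_F$ denote the Förstner distance, that is, the Riemannian distance on positive definite matrices with line element $\|C^{-1/2}\,\mathrm dC\,C^{-1/2}\|_F$.

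**Theorem 3.2 (Stability of the shape).** *For every log-concave prior the following hold.*

*(a) (Pointwise stability) For all $y,y'\in\mathbb R^m$,*
$$
W^2(\rho_y,\rho_{y'})\le4K\,\Lambda(y,y'),\qquad d_F^2(C(y),C(y'))\le\kappa^2\Lambda(y,y').
$$

*(b) (Lipschitz bound) $\Lambda(y,y')\le\frac14\|y-y'\|^2_{\Gamma^{-1}}$.*

*(c) (Independent data) If $y$ and $y'$ are independent draws from the marginal law of the data, then $\mathbb E\Lambda(y,y')\le2d$.*

*Proof.* Assume $\Gamma=I$ and put $\delta=y'-y$.

(a) Along the segment $y+t\delta$, write $a_t$, $C_t$ and $\rho_t$ for the mean, the covariance and the whitened posterior. Put $S=C_t^{1/2}$, $R_t=GC_tG^\top$, $z=S^{-1}(x-a_t)$ and $w=SG^\top\delta$. The likelihood is smooth and bounded, and the prior has all moments, so we may differentiate under the integral.

The derivative in $t$ of the log posterior density is $\delta^\top G(x-a_t)=w^\top z$. Hence, with $T=T_{\rho_t}(w)$,
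$$
\dot a_t=Sw,\qquad \dot C_t=STS .
$$
For fixed $x$ we have $\partial_tz=-w-\Omega z$, where $\Omega=S^{-1}\dot S$. So for $f\in C_c^\infty$ and $z\sim\rho_t$,
$$
\frac{\mathrm d}{\mathrm dt}\int f\,\mathrm d\rho_t
=\Big(\mathbb E[(w^\top z)f]-w^\top\mathbb E\nabla f\Big)-\mathbb E[\nabla f^\top\Omega z]. \tag{3.1}
$$

Lemma 2.2 applies to $\rho_t$ with $B=SHS$, and the corresponding value of $\sigma^2$ is
$$
\sigma_t^2=w^\top(I-SHS)w=\delta^\top(R_t-R_t^2)\delta .
$$
By Lemma 2.2(a), the bracket in (3.1) is at most $\sqrt K\sigma_t\|\nabla f\|_{L^2(\rho_t)}$ in absolute value.

For the last term, work in an eigenbasis of $S$, with eigenvalues $s_i$. The equation $\dot SS+S\dot S=STS$ gives $\Omega_{ij}=T_{ij}\,s_j/(s_i+s_j)$. Since $T$ is symmetric,
$$
\mathbb E\|\Omega z\|_2^2=\|\Omega\|_F^2=\sum_{i,j}T_{ij}^2\,\frac{s_i^2+s_j^2}{2(s_i+s_j)^2}\le\frac12\|T\|_F^2\le4\sigma_t^2\le K\sigma_t^2,
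$$
where we used Lemma 2.2(b) and (2.4). Thus Lemma 3.1 applies with $s(t)=2\sqrt K\sigma_t$. Moreover, the Förstner speed of $C_t$ is $\|T\|_F\le\kappa\sigma_t$.

It remains to integrate $\sigma_t^2$. Since $G\dot a_t=R_t\delta$, we have $\int_0^1R_t\delta\,\mathrm dt=u$. By Jensen's inequality,
$$
\int_0^1\sigma_t^2\,\mathrm dt=\delta^\top u-\int_0^1\|R_t\delta\|_2^2\,\mathrm dt\le\delta^\top u-\|u\|_2^2=\Lambda(y,y').
$$
Both bounds in (a) follow.

(b) We have $\delta^\top u-\|u\|_2^2=\frac14\|\delta\|_2^2-\|u-\delta/2\|_2^2$.

(c) The residual $r(y)=y-Ga(y)=\mathbb E[\eta\mid y]$ has mean zero, and $\delta-u=r(y')-r(y)$. By independence, $\mathbb E\Lambda=2\,\mathbb E\langle Ga(y),r(y)\rangle$. Since $\eta=r(y)-G(x-a(y))$, conditioning on $y$ gives
$$
0=\mathbb E\langle Gx,\eta\rangle=\mathbb E\langle Ga(y),r(y)\rangle-\mathbb E\operatorname{Tr}(HC(y)).
$$
Now apply (2.2). ∎

**Remark 3.3.** Part (b) alone would give $\mathbb E\Lambda\le\frac12(m+\sum_i\mu_i)$, which diverges as the noise vanishes. The gain in (c) comes from the factor $R_t-R_t^2$. It is small in directions that are barely observed, and also in directions where the likelihood dominates the prior.

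## 4 Approximation of the Bayesian posterior

We now combine the bounds on the moments and on the shape.

### 4.1 Accuracy of the data-space update

**Theorem 4.1 (Dimension-free transport).** *Consider (1.1) with any log-concave prior of mean zero and positive definite covariance $\Sigma$. Let $y$ be generated from the model.*

*(a) (Size of the update)*
$$
d\le\mathbb E\,W^2_{\Sigma^{-1}}(\pi_y,\pi_0)\le32K\,d .
$$

*(b) (Accuracy of the linear update) The law $\widehat\pi_y$ of (1.3) satisfies*
$$
\mathbb E\,W^2_{C_{\rm lin}^{-1}}(\pi_y,\widehat\pi_y)\le24K\,d .
$$

*Proof.* We first prove (b), in coordinates where $C_{\rm lin}=I$. Let $\nu_y$ be the conditional law of $x-Ly$ given $y$, and let $\bar\nu=\mathbb E\nu_y$ be its unconditional law. The vector (1.3) equals $Ly+(x'-Ly')$ with $y'=Gx'+\eta'$. So $\pi_y$ and $\widehat\pi_y$ are the translates of $\nu_y$ and $\bar\nu$ by $Ly$. Since $W^2$ is convex in each argument,
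$$
\mathbb E\,W^2(\pi_y,\widehat\pi_y)=\mathbb E\,W^2(\nu_y,\bar\nu)\le\mathbb E\,W^2(\nu_y,\nu_{y'}),
$$
where $y'$ is an independent copy of $y$.

The map $z\mapsto a(y)-Ly+C(y)^{1/2}z$ sends $\rho_y$ to $\nu_y$. Since $(\sqrt s-1)^2\le s-1-\log s$ for $s>0$,
$$
W^2(\nu_y,\rho_y)\le\|a(y)-Ly\|_2^2+\|C(y)^{1/2}-I\|_F^2\le2D_{\rm KL}\big(\mathcal N(a(y),C(y))\,\|\,\mathcal N(Ly,I)\big).
$$
By Theorem 2.3 this has expectation at most $4d$. By Theorem 3.2, $\mathbb E\,W^2(\rho_y,\rho_{y'})\le8Kd$. The triangle inequality along $\nu_y,\rho_y,\rho_{y'},\nu_{y'}$ and the bound $K\ge4$ give
$$
\big(\mathbb E\,W^2(\nu_y,\nu_{y'})\big)^{1/2}\le4\sqrt d+\sqrt{8Kd}\le(2+2\sqrt2)\sqrt{Kd}\le\sqrt{24Kd}.
$$
This proves (b).

For (a), couple the vector (1.3) with $x'$. By (2.2),
$$
\mathbb E\,W^2_{\Sigma^{-1}}(\widehat\pi_y,\pi_0)\le\mathbb E\|L(y-y')\|^2_{\Sigma^{-1}}=2d .
$$
Since $\Sigma^{-1}\preceq C_{\rm lin}^{-1}$, part (b) yields the upper bound $(\sqrt{24K}+\sqrt2)^2d\le32Kd$. The lower bound follows from $W_{\Sigma^{-1}}(\pi_y,\pi_0)\ge\|a(y)\|_{\Sigma^{-1}}$ and (2.2). ∎

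**Remark 4.2.** By Remark 2.4,
$$
\mathbb E\,W^2_{\Sigma^{-1}}(\pi_y,\pi_0)\le320K\;\mathbb E\,D_{\rm KL}(\pi_y\|\pi_0).
$$
Thus Talagrand's inequality holds on average over the posteriors of (1.1), even when the log-concave prior does not satisfy it.

### 4.2 Data-informed subspace

Optimal couplings can be chosen measurably in $y$ [26, Corollary 5.22]. The upper bound in Theorem 4.1(a) is therefore equivalent to the existence of a random vector $x'$, defined jointly with $(x,y)$, such that
$$
x'\sim\pi_0,\qquad x'\text{ is independent of }y,\qquad \mathbb E\|x-x'\|^2_{\Sigma^{-1}}\le32Kd. \tag{4.1}
$$
This gives the analogue of the data-informed subspace of [19].

**Corollary 4.3.** *Under the assumptions of Theorem 4.1 the following hold.*

*(a) (Confinement) For every $\varepsilon>0$ there is a subspace $\mathcal S$, independent of the data, with $\dim\mathcal S\le32Kd/\varepsilon$ and*
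$$
x=x'+s+e,\qquad s\in\mathcal S,\qquad\mathbb E\,ee^\top\preceq\varepsilon\Sigma,
$$
*where $x'$ is as in (4.1). In particular, every matrix $D$ that vanishes on $\mathcal S$ satisfies*
$$
\mathbb E\,W^2\big(\operatorname{law}(Dx\mid y),\operatorname{law}(Dx)\big)\le\varepsilon\operatorname{Tr}(D\Sigma D^\top). \tag{4.2}
$$

*(b) (Nonlinear quantities) Let $f_1,\dots,f_N$ be real functions with $\sum_i|f_i(u)-f_i(v)|^2\le\|u-v\|^2_{\Sigma^{-1}}$ for all $u,v$. Then*
$$
\sum_{i=1}^N\mathbb E\,W^2\big(\operatorname{law}(f_i(x)\mid y),\operatorname{law}(f_i(x))\big)\le32Kd .
$$

*Proof.* Assume $\Sigma=I$. The matrix $\mathbb E(x-x')(x-x')^\top$ has trace at most $32Kd$. Let $\mathcal S$ be spanned by its eigenvectors with eigenvalue above $\varepsilon$, and let $s$ and $e$ be the projections of $x-x'$ onto $\mathcal S$ and $\mathcal S^\perp$. Given $y$, the pair $(x,x')$ is a coupling of $\pi_y$ and $\pi_0$. Applying $D$ or $f_i$ to this pair gives the two inequalities. ∎

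Because the constant depends neither on the noise nor on $n$, we can pass to the limit in both.

**Corollary 4.4.**

*(a) (Exact and nonlinear observations) Let $\pi_0$ be as in Theorem 4.1. Let $\tilde y$ be any observation whose conditional law given $x$ depends only on $Gx$, for instance $\tilde y=Gx$. Then*
$$
\mathbb E\,W^2_{\Sigma^{-1}}\big(\operatorname{law}(x\mid\tilde y),\pi_0\big)\le32K\operatorname{rank}(G).
$$

*(b) (Infinite dimensions) Let $x=(x_j)_{j\ge1}$ have isotropic log-concave finite-dimensional marginals. Let $y=Gx+\eta\in\mathbb R^m$, where the rows of $G$ lie in $\ell^2$, and define $d$ from $(GG^\top,\Gamma)$. Then there is a copy $x'$ of $x$, independent of $y$, with $\mathbb E\sum_j(x_j-x_j')^2\le32Kd$.*

*Proof.* (a) Apply (4.1) to $y_\tau=Gx+\tau\eta$. The resulting triples $(x,y_\tau,x'_\tau)$ are tight as $\tau\to0$. Independence is preserved under weak limits, and the cost is lower semicontinuous. So a limit point $(x,Gx,x')$ satisfies (4.1), with $Gx$ in place of $y$ and $\operatorname{rank}(G)$ in place of $d$. Generate $\tilde y$ from $Gx$ using independent randomness. Then $x'$ is independent of $\tilde y$.

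(b) Apply (4.1) to the first $n$ coordinates of $x$ and the matrix $G_n$ formed by the first $n$ columns of $G$. Since $G_nG_n^\top\preceq GG^\top$, the effective dimension is at most $d$. The truncated data converge to $y$ in $L^2$. Pad the vectors with zeros and take a weak limit point in $\mathbb R^{\mathbb N}\times\mathbb R^m\times\mathbb R^{\mathbb N}$, as in (a). ∎

In (b) the $x_j$ may be the normalized Karhunen–Loève coefficients of a log-concave prior on a separable Hilbert space. For uniform priors, (a) is a statement about an isotropic convex body. Its parallel sections of codimension $r$, weighted by volume, lie at mean squared Wasserstein distance $O(r)$ from the whole body.

### 4.3 Sampling by Q-GKB

Given a vector $r\in\mathbb R^m$, the Q-GKB method of [19] with $\lambda=1$ uses one product with $M$ per step. Its $k$th iterate $x^{(k)}(r)$ minimizes $\|Gx-r\|^2_{\Gamma^{-1}}+\|x\|^2_{\Sigma^{-1}}$ over
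$$
\Sigma G^\top\operatorname{span}\{(\Gamma^{-1}M)^j\Gamma^{-1}r\}_{j=0}^{k-1}.
$$
Let $\widehat\pi_y^{(k)}$ be the law of $x'+x^{(k)}(y-Gx'-\eta')$, with $x'$ and $\eta'$ as in (1.3). One sample requires one prior draw, one noise draw and one Q-GKB run.

**Proposition 4.5.** *Under the assumptions of Theorem 4.1, in exact arithmetic and for every integer $k\ge2d$,*
$$
\mathbb E\,W^2_{C_{\rm lin}^{-1}}(\widehat\pi_y,\widehat\pi_y^{(k)})\le4^{1-k}d,\qquad
\mathbb E\,W^2_{C_{\rm lin}^{-1}}(\pi_y,\widehat\pi_y^{(k)})\le30K\,d .
$$

*Proof.* Assume $\Sigma=I$ and $\Gamma=I$, and put $r=y-Gx'-\eta'$. The iterate minimizes $\|x-Lr\|_{I+H}$ over $\operatorname{span}\{H^jG^\top r\}_{j<k}$. Let
$$
\psi(t)=\prod_{i\le\min(k,l)}\frac{\mu_i-t}{\mu_i+1}.
$$
Since $\psi(-1)=1$ and $Lr=(I+H)^{-1}G^\top r$, the vector $(I-\psi(H))Lr$ lies in this span. As $\operatorname{Cov}(Lr)=2H(I+H)^{-1}$, we obtain
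$$
\mathbb E\|x^{(k)}(r)-Lr\|^2_{I+H}\le2\sum_{i>k}\mu_i\,\psi(\mu_i)^2 .
$$
The sum is empty if $k\ge l$. Otherwise $k\ge2d$ forces $\mu_{k+1}\le1$, so $\sum_{i>k}\mu_i\le2d$. For $i>k$, the arithmetic–geometric mean inequality gives
$$
0\le\psi(\mu_i)\le\prod_{j\le k}\frac{\mu_j}{1+\mu_j}\le(d/k)^k\le2^{-k}.
$$
This proves the first bound. The second follows from Theorem 4.1(b), since $(\sqrt{24K}+1)^2\le30K$. ∎

No assumption on gaps or multiplicities of the $\mu_i$ is needed.

## 5 Examples

The following examples are treated analytically. They show in what sense the results are optimal.

### 5.1 Observing an average

**Proposition 5.1.** *Fix $\mu_1,\dots,\mu_l>0$, and take suprema over all problems (1.1) with a log-concave prior and these nonzero eigenvalues. The supremum of the left side of (2.5) equals $\kappa^2d/4$. The supremum of the left side of Theorem 4.1(b) is at least $\kappa^2d/4\ge d$.*

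*Proof.* Both quantities add over independent problems, so we may take $l=1$ and write $\mu=\mu_1$. Let $\nu$ be isotropic and log-concave on $\mathbb R^p$, let $\theta$ be a unit vector, and put $T=T_\nu(\theta)$. Take $x=(z_1,\dots,z_N)$ with independent $z_i\sim\nu$, and observe
$$
y=\sqrt\mu\,u+\eta,\qquad u=N^{-1/2}\sum_i\theta^\top z_i,\qquad\eta\sim\mathcal N(0,1).
$$

Let $\bar z$ be the average of the $z_i$, and put $v_i=z_i-\bar z$. The map $x\mapsto v=(v_1,\dots,v_N)$ is the orthogonal projector $J\otimes I$, where $J=I_N-\mathbf 1\mathbf 1^\top/N$, and its range lies in $\mathcal N(G)$. So under both $\widehat\pi_y$ and $\mathcal N(Ly,C_{\rm lin})$, the vector $v$ has mean zero and covariance $J\otimes I$. The posterior is exchangeable in the $z_i$. Under it, $v$ has mean zero and covariance $J\otimes A_N(y)$, where
$$
A_N(y)=\mathbb E[\widehat A\mid y],\qquad\widehat A=\frac1{N-1}\sum_iv_iv_i^\top .
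$$
Projecting onto $v$, and using Gelbrich's lower bound [14] for the Wasserstein distance, shows that for fixed $y$ the two quantities are at least
$$
\frac{N-1}2\big(\operatorname{Tr}A_N-p-\log\det A_N\big)\qquad\text{and}\qquad(N-1)\,\|A_N^{1/2}-I\|_F^2. \tag{5.1}
$$

By the central limit theorem, $(u,\sqrt N(\widehat A-I))$ converges in law, with bounded second moments, to $(u_\infty,u_\infty T+Z)$. Here $u_\infty\sim\mathcal N(0,1)$, and $Z$ is centered and independent of $u_\infty$. The likelihood is bounded and continuous in $u$. Hence, for each $y$,
$$
\sqrt N\,(A_N(y)-I)\to\frac{\sqrt\mu\,y}{1+\mu}\,T,
$$
and the density of $y$ converges pointwise to that of $\mathcal N(0,1+\mu)$.

Both expressions in (5.1) therefore tend to $\frac14\|T\|_F^2\,\mu y^2/(1+\mu)^2$. By Fatou's lemma, the lower limits of their expectations are at least $\frac14\|T\|_F^2\,d$. Take the supremum over $\nu$ and $\theta$, and use Theorem 2.3 for the matching upper bound. ∎

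### 5.2 Completing a positive definite matrix

Let $p\ge2$ and $X=ZZ^\top$, where $Z$ is a standard Gaussian matrix of size $(p+1)\times(p+2)$ with rows indexed by $0,\dots,p$. The density of $X$ is proportional to $e^{-\operatorname{Tr}X/2}$ on the positive definite cone, so it is log-concave. Let $x$ collect the centered entries of $X$ on and above the diagonal, and observe the $p+1$ entries of row $0$.

The entries are uncorrelated, so $\mathcal R(\Sigma G^\top)$ contains only the observed coordinates. The Gaussian formulas thus leave all other entries unchanged. The true posterior does not. The variables $\zeta_i=X_{0i}/\sqrt{X_{00}}$, $1\le i\le p$, are independent standard Gaussians. Splitting each row of $Z$ along row $0$ gives
$$
\mathbb E[X_{ij}\mid X_{00},\dots,X_{0p}]=\zeta_i\zeta_j,\qquad1\le i<j\le p .
$$
These products are uncorrelated with variance $1$, while $\operatorname{Var}X_{ij}=p+2$. So the exact data explain a fraction $1/(p+2)$ of the variance of every linear combination of these $\binom p2$ entries.

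By martingale convergence, all these fractions exceed $\varepsilon=1/(p+3)$ when the noise is small enough. None of these combinations can then vanish on a subspace $\mathcal S$ satisfying (4.2). Since $d\le p+1$,
$$
\dim\mathcal S\ge\binom p2\ge\frac{d}{15\,\varepsilon}.
$$
Hence the order $d/\varepsilon$ in Corollary 4.3 cannot be improved in general, and $\mathcal S$ may have to be much larger than the data space.

### 5.3 The role of the assumptions

*Log-concavity.* Let $x$ be uniform on $\{-1,1\}^n$ and $y=\sum_j2^jx_j+\eta$. Then $d\le1$. As the noise vanishes, $y$ determines $x$, and $\mathbb E\|a(y)\|_2^2\to n$. So Theorem 4.1(a) fails for general priors.

*Linearity.* Let the $x_j$ be independent centered exponential variables with variance $1$, and observe the index of the largest one. Each posterior is log-concave and has relative entropy $\log n$ with respect to the prior. The mean of the selected coordinate moves by at least $\log n-1$. So Remark 4.2 fails for general nonlinear observations.

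*The KLS inequality.* The use of (2.3) cannot be avoided. The construction below is in the spirit of the suspension used in [3].

**Proposition 5.2.** *Suppose that the upper bound in Theorem 4.1(a) holds for $m=1$ with a constant $c$ in place of $32K$. Then (2.3) holds with $K$ at most a universal multiple of $c+2$.*

*Proof.* By a theorem of Milman [21], it suffices to show that $\operatorname{Var}_\nu f\le c+2$ for every isotropic log-concave $\nu=e^{-V}$ and every $1$-Lipschitz $f$. By approximation we may assume that $V$ is strongly convex and that $f$ is centered and has bounded Hessian.

Let $z_1,\dots,z_N$ be independent with law $\nu$. Put $F=N^{-1/2}\sum_if(z_i)$ and $u=F+\zeta$, where $\zeta$ is independent with density $e^{-|t|}/2$. Up to a constant, the negative log density of $x=(z,u)$ is
$$
\max_\pm\Big[\sum_iV(z_i)\pm(u-F(z))\Big],
$$
which is convex for large $N$.

Observe the coordinate $u$. The limit argument of Corollary 4.4(a) gives a copy $x'=(z',u')$, independent of $u$, with $\mathbb E\|x-x'\|^2_{\Sigma^{-1}}\le c$. The $z$-block of $\Sigma$ is $I$, so $\mathbb E\|z-z'\|_2^2\le c$. The function $F$ is $1$-Lipschitz and $\mathbb E[F(z')\mid u]=0$. Hence $\operatorname{Var}\mathbb E[F\mid u]\le c$.

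With $s=\operatorname{Var}_\nu f$, linear regression on $u$ gives $\operatorname{Var}\mathbb E[F\mid u]\ge s^2/(s+2)\ge s-2$. Therefore $s\le c+2$. ∎

## 6 Conclusion

For a linear inverse problem with Gaussian noise, the spectrum of $(M,\Gamma)$ determines the mean squared transport distance from any log-concave prior to its posterior, up to a universal factor. The data-space update of [19], applied to prior samples, keeps an error bound that is independent of the mesh and of the noise level.

The results have limits. The error of the linear update is of order $d$ in total, so it need not be small in the most affected directions. The subspace of Corollary 4.3 is shown to exist but is not computed. Theorem 4.1 concerns averages over data from the model, with the prior known. Exponential tail bounds for a single data set remain open, as does a bound in terms of an effective dimension for general nonlinear forward maps.

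## A Proofs of technical lemmas

*Proof of Lemma 2.2.* We take many independent copies of $z$ and remove most of the Gaussian factor from their average. The resulting law is still log-concave, so (2.3) and the definition of $\kappa$ apply to it.

*Step 1: an exponential moment.* By Prékopa's theorem, the function
$$
\varphi(u)=\int h(z)\,e^{-\|B^{1/2}z-u\|_2^2/2}\,\mathrm dz=e^{-\|u\|_2^2/2}\;\mathbb E\,e^{u^\top B^{1/2}z}
$$
is log-concave. It is finite and smooth near $0$, with $\varphi(0)=1$ and $\nabla\varphi(0)=0$. Hence $\varphi\le1$, and $B-I=\nabla^2\log\varphi(0)\preceq0$.

Let $z_1,\dots,z_N$ be independent with law $\nu$, let $\bar z$ be their average, and put $\xi=\sqrt N\,\bar z$. Then $\mathbb E\,e^{u^\top B^{1/2}\xi}\le e^{\|u\|_2^2/2}$. Averaging over $u\sim\mathcal N(0,sI)$ gives
$$
\mathbb E\,e^{s\,\xi^\top B\xi/2}\le(1-s)^{-n/2},\qquad0<s<1. \tag{A.1}
$$

*Step 2: the tilted law.* Fix $s\in(0,1)$. Let $P_N$ be the law with density proportional to $\omega=e^{s\,\xi^\top B\xi/2}$ with respect to $\nu^{\otimes N}$. It is log-concave, because the quadratic form $\sum_iz_i^\top Bz_i-s\,\xi^\top B\xi$ is nonnegative. By (A.1), $\omega$ is bounded in $L^q(\nu^{\otimes N})$, uniformly in $N$, for $1<q<1/s$.

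Put $v_i=z_i-\bar z$ and
$$
F=N^{-1/2}\sum_i\big(f(v_i)-\mathbb E_\nu f\big),\qquad c=\mathbb E_\nu[zf]-\mathbb E_\nu\nabla f .
$$
By Taylor's formula,
$$
F=N^{-1/2}\sum_i\big(f(z_i)-\mathbb E_\nu f\big)-\xi^\top\frac1N\sum_i\nabla f(z_i)+O\big(N^{-1/2}\|\xi\|_2^2\big).
$$
So under $\nu^{\otimes N}$ the pair $(\xi,F)$ converges in law to $(\xi_\infty,\,c^\top\xi_\infty+\zeta)$. Here $\xi_\infty\sim\mathcal N(0,I)$, and $\zeta$ is an independent centered Gaussian variable. Also, in probability,
$$
\frac1{N-1}\sum_iv_iv_i^\top\to I,\qquad\frac1N\sum_i\|\nabla f(v_i)\|_2^2\to\mathbb E_\nu\|\nabla f\|_2^2. \tag{A.2}
$$

All these variables have moments of every order bounded in $N$, since $\nu$ has all moments and $f$ has bounded Hessian. By Hölder's inequality, any polynomial in them, multiplied by $\omega$, is uniformly integrable. Thus (A.2) holds in expectation under $P_N$. Likewise, the moments of $(\xi,F)$ under $P_N$ converge to those of the tilted limit, in which $\xi_\infty\sim\mathcal N(0,(I-sB)^{-1})$ and $\zeta$ is unchanged. For $\ell=w^\top(I-sB)\xi$ we obtain
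$$
\operatorname{Var}_{P_N}\ell\to w^\top(I-sB)w,\qquad\operatorname{Cov}_{P_N}(\ell,F)\to w^\top c. \tag{A.3}
$$

Under $P_N$ the vector $v=(v_1,\dots,v_N)$ is log-concave and exchangeable, and $\sum_iv_i=0$. So it has mean zero and covariance
$$
\big(I_N-\mathbf 1\mathbf 1^\top/N\big)\otimes\mathbb E_{P_N}\Big[\frac1{N-1}\sum_iv_iv_i^\top\Big].
$$
By (A.2), $\|\operatorname{Cov}_{P_N}(v)\|_2\to1$.

*Step 3: proof of (a).* Apply (2.3) to $F$ as a function of $v$. By (A.2),
$$
\limsup_N\operatorname{Var}_{P_N}F\le K\,\mathbb E_\nu\|\nabla f\|_2^2 .
$$
The Cauchy–Schwarz inequality and (A.3) give $(w^\top c)^2\le K\,w^\top(I-sB)w\;\mathbb E_\nu\|\nabla f\|_2^2$. Let $s\to1$.

*Step 4: proof of (b).* Take $f(z)=z^\top Uz$ with $U$ symmetric. Then $w^\top c=\operatorname{Tr}(UT_\nu(w))$. Up to a constant, $F=v^\top\widetilde Uv$, where $\widetilde U=N^{-1/2}I_N\otimes U$ and $\|\widetilde U\|_F=\|U\|_F$.

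Whiten $P_N$ to write $\ell-\mathbb E\ell=\theta^\top\tilde z$ and $v=A\tilde z$, where $\tilde z$ has an isotropic log-concave law $\tilde\nu$. Then $\|\theta\|_2^2=\operatorname{Var}_{P_N}\ell$ and $\|A\|_2^2=\|\operatorname{Cov}_{P_N}(v)\|_2$. By the definition of $\kappa$,
$$
|\operatorname{Cov}_{P_N}(\ell,F)|=\big|\operatorname{Tr}\big(T_{\tilde\nu}(\theta)A^\top\widetilde UA\big)\big|\le\kappa\,\|\theta\|_2\,\|A\|_2^2\,\|U\|_F .
$$
Let $N\to\infty$ and then $s\to1$, and choose $U=T_\nu(w)$. ∎

*Proof of Lemma 3.1.* Let $\phi(t,z)$ be a finite sum of products $\chi(t)f(z)$ with $\chi\in C_c^\infty(0,1)$ and $f\in C_c^\infty(\mathbb R^n)$. Integrate by parts in $t$ and apply the hypothesis to $\phi(t,\cdot)$ for each fixed $t$. This gives
$$
\Big|\iint\partial_t\phi\,\mathrm d\rho_t\,\mathrm dt\Big|\le\|s\|_{L^2(0,1)}\,\|\nabla_z\phi\|_{L^2(\rho_t\,\mathrm dt)} .
$$
By density the same holds for all $\phi\in C_c^\infty((0,1)\times\mathbb R^n)$. The Riesz theorem then provides a vector field $b\in L^2(\rho_t\,\mathrm dt)$, of norm at most $\|s\|_{L^2(0,1)}$, that solves $\partial_t\rho_t+\operatorname{div}(b\rho_t)=0$ in the sense of distributions. By [1, Theorem 8.3.1],
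$$
W(\rho_0,\rho_1)\le\int_0^1\|b(t,\cdot)\|_{L^2(\rho_t)}\,\mathrm dt\le\|s\|_{L^2(0,1)}. \qquad ∎
$$
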